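\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\te}{\tilde{\eta}}
\newcommand{\spec}{\mathbf{s}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Agnostic Active Online Learning with Hidden Domains\\ against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner with few labels should spend them where the data are hardest to learn. Chen, Luo, Ma and Zhang showed how to do this for linear regression on a stream of hidden domains with dimensions $d_u$ and durations $T_u$. With $B$ labels they obtain regret $\tilde O((\sum_u\sqrt{d_uT_u})^2/B)$, assuming realizable labels and an oblivious adversary. We remove both assumptions, with an algorithm that takes $O(d^2)$ time per round in ambient dimension $d$. In particular, adaptive adversaries do not cost the conjectured extra factor of $d$. We determine the minimax regret, up to logarithms, for all budgets and domain structures. Our logarithmic overhead is $\log d\cdot\log B$ for unit-norm predictors, and we prove that this product is necessary. We also obtain the same tradeoff, up to logarithms, for arbitrary bounded hypothesis classes in terms of the eluder dimensions of the domains, with no covering number and no realizability.
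\end{abstract}

\section{Introduction}

A deployed predictor meets inputs from many sources, and it can afford labels for only a few of them. The classical remedy is to request each label with the same probability~\cite{CLS}. For linear regression in $\RR^d$ over $T$ rounds with $B$ labels, this gives regret $\tilde O(dT/B)$.\footnote{We write $[n]=\{1,\dots,n\}$. The symbols $O,\Omega,\Theta$ hide absolute constants only. A tilde also hides logarithmic factors.} It is wasteful when most of the stream is simple and a small part is complex.

Chen, Luo, Ma and Zhang~\cite{CLMZ} model such a stream as an unknown interleaving of $m$ domains, where domain $u$ supplies $T_u$ inputs from a subspace of dimension $d_u$. Their algorithm QuFUR has regret $\tilde O(\Phi^2/B)$ over a range of budgets, where $\Phi=\sum_u\sqrt{d_uT_u}$. This result needs the labels to be a fixed linear function plus noise, and it needs the inputs to be fixed in advance. When the inputs may react to the learner, their bound grows to $\tilde O(d\Phi^2/B)$, and they conjecture that the factor $d$ reflects a harder problem. Both restrictions come from their use of a confidence interval for each individual prediction.

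We show that neither restriction is needed. Our algorithm, Root-Leverage Querying (RLQ), builds no confidence intervals. It samples labels according to the square root of each input's leverage among \emph{all} inputs seen so far, labeled or not, and it takes importance-weighted Newton steps. For bounded labels chosen by an adaptive adversary and unit-norm predictors, its regret is
\[
O\Big(\log d\cdot\log B\cdot\frac{\Phi^2}{B}+\log B\cdot\sum_u d_u\Big)
\]
for every partition into domains, even one chosen in hindsight. Any domain may also be left out of this bound at an additive cost of $O(T_u)$ (Theorem~\ref{thm:budget}).

For an example, take $T=d^2$ and $B=d$. Let one domain consist of $d$ arbitrary inputs, and let all other inputs lie on a line. Against an adaptive adversary, the earlier bounds $dT/B$ and $d\Phi^2/B$ are both linear in $T$. RLQ has regret $\tilde O(\sqrt T)$, whatever the labels are.

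Two lower bounds show that little is left to gain. Both hold for realizable labels and an oblivious adversary. The first matches our upper bound up to logarithms for every budget and every list of dimensions and durations (Theorem~\ref{thm:lower}). The lower bound of~\cite{CLMZ} requires $\sum_ud_u\le\min\{d,B\}$. The second shows that no learner avoids the product $\log d\cdot\log B$, and that the factor $\log d$ is the price of not knowing the domain structure (Theorem~\ref{thm:logs}).

Finally, we treat a general class $\Fcal$, with $d_u$ the eluder dimension of $\Fcal$ on domain $u$. Here~\cite{CLMZ} obtain regret $\tilde O(\log\mathcal N\cdot\Phi^2/B)$ under realizability, where $\mathcal N$ is a covering number of the whole class. We remove both the realizability assumption and the factor $\log\mathcal N$ (Theorem~\ref{thm:nonlin}).

\section{Related works}

\paragraph{Active online learning.} The hidden-domain model and the rate $\Phi^2/B$ are due to~\cite{CLMZ}, whose bounds are the best we know of for this problem. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi~\cite{HZC} study selective sampling for regression with adversarial labels. Their query rate is nonincreasing, and their analysis pays the ambient dimension divided by the final rate. Castro, Hellstr\"om and van Erven~\cite{CHE} treat binary prediction with experts. Sekhari et al.~\cite{SSSW} give margin-dependent query bounds for well-specified classification, which involve the eluder dimension and the regret of a regression oracle. These last three works do not give guarantees in terms of hidden domains.

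\paragraph{Leverage score sampling.} Online leverage scores were used for row sampling by Cohen, Musco and Pachocki~\cite{CMP}. Chen, Li and Sun~\cite{CLiS} use them to select labels in a stream, aiming at a multiplicative guarantee for the fitted solution rather than at regret. Square roots of leverage scores are known to be good sampling weights for prediction in offline least squares~\cite{CVSK,MZXMM}. We bring those weights to the adversarial online setting and show that they adapt to all partitions at once.

\paragraph{Online regression.} Our linear forecaster is a variant of Online Newton Step~\cite{HAK} with the projection of Luo et al.~\cite{LACL}. Our non-linear forecaster uses exponential weights with a quadratic correction, as in~\cite{KvE,Win,HZC}. Using curvature to absorb martingale fluctuations follows~\cite{Win,HZC}. The auxiliary iterates that make our bound uniform over comparators are a device of Nemirovski et al.~\cite{NJLS}.

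\paragraph{Eluder dimension.} Russo and Van Roy~\cite{RVR} introduced this dimension. Their analysis splits a sequence greedily into independent subsequences. We run such a splitting inside the algorithm and use the index of a point's subsequence in place of its inverse leverage, much as the forest indices of~\cite{NI} are used for graphs. Our experts guess the comparator's values on a few points, an idea from Ben-David, P\'al and Shalev-Shwartz~\cite{BPS}. Hanneke~\cite{Han} shows that the eluder dimension controls the size of a class. A global bound of that kind, substituted in~\cite{CLMZ}, would still multiply each $d_u$ by the complexity of the entire class.

\section{Setup and Preliminaries}

\subsection{Setup}

\paragraph{Agnostic active online regression.} The learner knows the horizon $T$ and a noise level $\eta\ge0$. Put $\te=\max\{1,\eta\}$. In round $t$:
\begin{enumerate}
\item The adversary, who sees the whole past, chooses an input $x_t$ and a mean label $\mu_t\in[-1,1]$. Only $x_t$ is shown.
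\item The learner predicts $\hat y_t\in[-1,1]$.
\item The learner chooses $q_t\in\{0,1\}$, and observes $y_t=\mu_t+\xi_t$ if $q_t=1$.
\end{enumerate}
Let $\EE_t$ denote expectation given the past and $(x_t,\mu_t)$. Under this conditioning, $\xi_t$ is independent of the learner's coins and $\EE_te^{s\xi_t}\le e^{s^2\eta^2/2}$ for all $s\in\RR$. The query complexity is $Q=\sum_tq_t$. A learner has budget $B\in[T]$ if $Q\le B$ always. The regret against a class $\Fcal$ of $[-1,1]$-valued functions is
\[
R=\sup_{f\in\Fcal}\sum_{t=1}^T\big[(\hat y_t-\mu_t)^2-(f(x_t)-\mu_t)^2\big]\le 4T.
\]
When $\eta=0$, this is the usual regret for arbitrary bounded labels. When $\mu_t=f^*(x_t)$ with $f^*\in\Fcal$, it equals $\sum_t(\hat y_t-f^*(x_t))^2$, the quantity bounded in~\cite{CLMZ}. We call the latter case \emph{realizable}.

\paragraph{Linear regression and domains.} Until Section~\ref{sec:nonlin}, $x_t\in\RR^d$ and $\|x_t\|_2\le1$. The comparators are all $x\mapsto\inner{\theta}{x}$ with $\|\theta\|_2\le C$ and $\max_t|\inner{\theta}{x_t}|\le1$. A \emph{specification} is a list $\spec=\{(d_u,T_u)\}_{u=1}^m$ of pairs of positive integers with $\sum_uT_u=T$. The inputs \emph{satisfy} $\spec$ if $[T]$ has a partition $I_1,\dots,I_m$ such that $|I_u|=T_u$ and $\{x_t\}_{t\in I_u}$ spans at most $d_u$ dimensions. One sequence satisfies many specifications.

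\paragraph{Miscellaneous notations.} Write $\|v\|_A^2=v^\top Av$. For $U\subseteq[m]$, let
\[
\Phi_U=\sum_{u\in U}\sqrt{d_uT_u},\qquad D_U=\sum_{u\in U}d_u,\qquad N_U=\sum_{u\notin U}T_u,
\]
and put $\Phi=\Phi_{[m]}$ and $D=D_{[m]}$. Since $d_u\ge1$,
\begin{equation}\label{eq:T}
T\le N_U+\Phi_U^2 .
\end{equation}

\subsection{Baselines for linear regression}

\paragraph{QuFUR and the domain-aware oracle.} For realizable labels and an oblivious adversary, \cite[Theorem 2]{CLMZ} gives $R=\tilde O(\te^2\Phi^2/B)$ when $B\le\tilde O(\Phi\min_u\sqrt{T_u/d_u})$. That paper also considers an oracle that knows the domains and queries domain $u$ at a rate $\nu_u\le1$, with $\sum_u\nu_uT_u\le B$. The oracle's bound is $\tilde O(\te^2\sum_ud_u/\nu_u)$.

\paragraph{A stronger benchmark.} We compete with
\begin{equation}\label{eq:psi}
\Psi_B(\spec)=\min_{U\subseteq[m]}\Big\{N_U+\te^2D_U+\te^2\,\frac{\Phi_U^2}{B}\Big\},
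\end{equation}
which corresponds to an oracle that may also abandon the domains outside $U$. By Cauchy--Schwarz, $\sum_ud_u/\nu_u\ge\max\{D,\Phi^2/B\}$. Also, $D\le\Phi^2/B$ whenever $B\le\Phi\min_u\sqrt{T_u/d_u}$. So $\tilde O(\Psi_B)$ is at least as strong as both baselines. It can be polynomially stronger. In the two-domain example above, with $T=d^{3/2}$, $B=\sqrt d$ and $\te=1$, we have $\Phi^2/B\ge T$ but $\Psi_B=O(T^{2/3})$.

\section{Agnostic linear regression: algorithms, analysis, and matching lower bounds}

Section~\ref{sec:main} gives an algorithm with a tradeoff parameter $\alpha$. Section~\ref{sec:budget} adjusts $\alpha$ online to meet a budget, and Section~\ref{sec:lower} proves optimality.

\subsection{Main Algorithm: Root-Leverage Querying (RLQ)}\label{sec:main}

All our algorithms share one query rule. It takes a score $\kappa_t\ge0$, a parameter $\alpha_t>0$ and a floor $\rho\in(0,1]$. Our analysis will charge about $\kappa_t/p$ regret to a round that is queried with probability $p$. Balancing this against a label cost $p/\alpha_t$ suggests $p=\sqrt{\alpha_t\kappa_t}$. If the charge would exceed one, it is cheaper to ignore the round.

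Formally, round $t$ is \emph{skipped} if $\max\{\kappa_t,\sqrt{\kappa_t/\alpha_t}\}>1$, and \emph{kept} otherwise. Its charge and query probability are
\begin{equation}\label{eq:rule}
c_t=\min\big\{1,\max\{\kappa_t,\sqrt{\kappa_t/\alpha_t}\}\big\},\qquad
p_t=\begin{cases}\min\{1,\max\{\rho,\sqrt{\alpha_t\kappa_t}\}\}&\text{if kept,}\\ 0&\text{if skipped.}\end{cases}
\end{equation}
We draw $q_t\sim\mathrm{Bernoulli}(p_t)$. The weighted residual is $g_t=(y_t-\hat y_t)/p_t$ if $q_t=1$, and $g_t=0$ otherwise.

\begin{algorithm}[ht]
\caption{Root-Leverage Querying}\label{alg:rlq}
\begin{algorithmic}[1]
\Require Norm bound $C$, noise level $\eta$, floor $\rho$, parameters $\alpha_t$.
\State $\lambda\gets1/(\rho C^2)$, $A_0\gets\lambda I$, $w_1\gets0$.
\For{$t=1$ to $T$}
\State $\theta_t\gets\arg\min\{\|\theta-w_t\|_{A_{t-1}}:|\inner{\theta}{x_t}|\le1\}$. Predict $\hat y_t=\inner{\theta_t}{x_t}$.
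\State $A_t\gets A_{t-1}+x_tx_t^\top$. Leverage $\tau_t\gets x_t^\top A_t^{-1}x_t$. Score $\kappa_t\gets\te^2\tau_t$.
\State Query according to~\eqref{eq:rule} and form $g_t$.
\State $w_{t+1}\gets\theta_t+2g_tA_t^{-1}x_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let RLQ($\alpha$) be Algorithm~\ref{alg:rlq} with $\alpha_t=\alpha$ and $\rho=\min\{1,\te\sqrt{\alpha/T}\}$.

\begin{theorem}\label{thm:alpha}
Let $\alpha>0$, $\delta\in(0,1)$ and $L_\rho=\ln(e+C^2\rho T)$. Against any adaptive adversary, with probability at least $1-\delta$, RLQ($\alpha$) has the following guarantees for every specification that its inputs satisfy.
\begin{enumerate}
\item Its query complexity is $Q=O\big(\sum_u\min\{T_u,\te\sqrt{\alpha L_\rho d_uT_u}\}+\ln\frac2\delta\big)$.
\item Its regret is $R=O\big(\sum_u\max\{\te^2L_\rho d_u,\te\sqrt{L_\rho d_uT_u/\alpha}\}+\max\{\te^2,\te\sqrt{T/\alpha}\}\ln\frac2\delta\big)$.
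\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:alpha}. This is the tradeoff of~\cite[Theorem 1]{CLMZ} without realizability or obliviousness.

\paragraph{Why adaptivity is free.} The matrix $A_t$ contains every input, so the leverage scores satisfy deterministic bounds on every subset of rounds. We bound $R$ by $\sum_tc_t$ on a single event that does not mention domains. The partition enters only afterwards.

\paragraph{Running time.} The projection moves $w_t$ along $A_{t-1}^{-1}x_t$ until the prediction lies in $[-1,1]$. With rank-one updates of $A_t^{-1}$, a round takes $O(d^2)$ time, as for QuFUR.

\subsection{RLQ with a fixed label budget}\label{sec:budget}

To meet a budget, we lower $\alpha_t$ as the charges accumulate. Given $K\ge1$ and $W_0\ge T/B$, set
\begin{equation}\label{eq:pace}
\rho=\frac{B}{4T},\qquad \alpha_t=\frac{B}{8KW_{t-1}},\qquad W_t=W_{t-1}+c_t .
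\end{equation}
If $B$ labels have been used, the learner stops querying and predicts $0$ from then on. \emph{Fixed-Budget RLQ} is Algorithm~\ref{alg:rlq} with this schedule and
\[
L=\ln(e+C^2B),\qquad K=\ln(12\min\{d,B\}),\qquad W_0=\te^2KL\,T/B .
\]

\begin{theorem}\label{thm:budget}
Let $B\in[T]$ and $\delta\in(0,1)$. Against any adaptive adversary, Fixed-Budget RLQ has the following guarantees.
\begin{enumerate}
\item Its query complexity is at most $B$.
\item With probability at least $1-\delta$, for every specification $\spec$ that its inputs satisfy and every $U\subseteq[m]$,
\[
R=O\Big(N_U+\te^2LD_U+\te^2KL\,\frac{\Phi_U^2}{B}+\te^2K\,\frac{T}{B}\ln\frac2\delta\Big).
\]
On the same event, $R=O\big(K(L+\ln\frac1\delta)\,\Psi_B(\spec)\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:budget}. The algorithm does not depend on $\delta$. Integrating the tail therefore gives $\EE R=O(KL\,\Psi_B(\spec))$ against any adversary whose inputs always satisfy $\spec$.

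\subsection{Lower bounds}\label{sec:lower}

If $\sum_ud_u>d$, the domains cannot all be independent, and it may help to merge some of them. Order them so that $T_1/d_1\ge\dots\ge T_m/d_m$, and let $r$ be the largest index with $d_1+\dots+d_r\le d$. Let $\bar\spec$ be obtained by replacing domains $r+1,\dots,m$, if there are any, with the single domain $(d,\sum_{u>r}T_u)$. Inputs in $\RR^d$ that satisfy $\spec$ also satisfy $\bar\spec$.

\begin{theorem}\label{thm:lower}
Let $\eta\ge1$ and $B\in[T]$, and let $\spec$ have $d_u\le\min\{d,T_u\}$ for all $u$. For every learner with budget $B$, there is an oblivious realizable adversary with $N(0,\eta^2)$ noise such that:
\begin{enumerate}
\item Its inputs satisfy $\spec$, and its parameter has $\|\theta^*\|_2\le\sqrt d$.
\item The learner has $\EE R\ge\Psi_B(\bar\spec)/352$.
\end{enumerate}
\end{theorem}

Thus, for $C=\sqrt d$ and $\eta\ge1$, the minimax regret is $\tilde\Theta(\Psi_B(\bar\spec))$ for every specification and budget. The rate is the same for oblivious and adaptive adversaries, and for realizable and agnostic labels. The next result concerns the logarithms.

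\begin{theorem}\label{thm:logs}
Let $\eta\ge1$, $d\ge16$, $B\ge\eta^4d^6$ and $T\ge B\log_2d$. For every learner with budget $B$, there is an oblivious realizable adversary with $N(0,\eta^2)$ noise such that:
\begin{enumerate}
\item Its inputs satisfy a specification with $D\le\min\{d,2\Phi^2/B\}$, and $\|\theta^*\|_2\le1$.
\item The learner has
\[
\EE R\ge\frac{\log_2d\cdot\log_2B}{5120}\cdot\frac{\eta^2\Phi^2}{B}.
\]
\end{enumerate}
\end{theorem}

Both proofs are in Appendix~\ref{app:lower}. In the range of Theorem~\ref{thm:logs} with $C=1$, we have $KL=\Theta(\log d\cdot\log B)$, and the hard specification has $\Psi_B\le3\eta^2\Phi^2/B$. So the smallest worst-case ratio $\EE R/\Psi_B(\spec)$ that a learner can guarantee is $\Theta(\log d\cdot\log B)$, and Fixed-Budget RLQ attains it.

\paragraph{The price of hidden domains.} A learner that is told $\Phi$ can run RLQ($\alpha$) with $\alpha=B^2/(16\te^2L\Phi^2)$ and stop at $B$ labels. Then $L_\rho\le L$, and $\sum_tp_t\le B/2$ by~\eqref{eq:sump} below. By~\eqref{eq:Q}, it reaches the cap with probability at most $e^{-B/6}$. Theorem~\ref{thm:alpha} then gives $\EE R=O(\te^2L(D+\Phi^2/B))$. On the instances of Theorem~\ref{thm:logs}, not knowing $\Phi$ therefore costs a factor of order $\log d$.

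\section{Extension to agnostic non-linear regression}\label{sec:nonlin}

Now let $\Fcal$ be any nonempty class of $[-1,1]$-valued functions on any input space.

\paragraph{Domain complexity measure.} As in~\cite{CLMZ}, we measure a domain by its eluder dimension~\cite{RVR}.

\begin{definition}
A point $x$ is $\epsilon$-dependent on a finite sequence $S$ if all $f,f'\in\Fcal$ with $\sum_{z\in S}(f(z)-f'(z))^2\le\epsilon^2$ have $|f(x)-f'(x)|\le\epsilon$. For $I\subseteq[T]$, let $\dim_I(\epsilon)$ be the greatest length of a sequence from $\{x_t\}_{t\in I}$ in which, for some $\epsilon'>\epsilon$, no element is $\epsilon'$-dependent on its predecessors.
\end{definition}

\begin{definition}
The inputs satisfy $\spec$ with respect to $\Fcal$ if $[T]$ has a partition $I_1,\dots,I_m$ with $|I_u|=T_u$ and $\dim_{I_u}(d_u/T_u)\le d_u$ for all $u$.
\end{definition}

Since $\dim_I$ is nonincreasing, one may always take $d_u=\max\{1,\dim_{I_u}(1/T_u^2)\}$, which is the scale used in~\cite{CLMZ}.

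\paragraph{The Algorithm.} Algorithm~\ref{alg:buckets} puts each input in the first bucket whose contents do not already determine it. An input that reaches bucket $k$ is approximately determined by each of $k-1$ disjoint sets of earlier inputs, so $1/k$ plays the role of its leverage. Rounds with similar bucket indices form a layer, and each layer has its own experts.

An expert for layer $j$ names a bucket with index in $\Kcal_j=\{k\in\mathbb N:2^{j-1}<k\le2^j\}$ and guesses the comparator's values on that bucket. Cover $[-1,1]$ by a set $\mathcal V$ of $2T^2$ intervals of length $T^{-2}$, and let $\Ecal_j=\Kcal_j\times\mathcal V^T$. A function $f\in\Fcal$ \emph{agrees} with the expert $e=(k,V_1,\dots,V_T)$ if it maps the $i$-th element of the current bucket $S_k$ into $V_i$ for every $i\le|S_k|$. The expert's prediction $z_t(e)$ is the supremum of $f(x_t)$ over the functions that agree with it, or $0$ if there are none.

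\begin{algorithm}[ht]
\caption{Fixed-budget querying for a general class}\label{alg:buckets}
\begin{algorithmic}[1]
\Require Class $\Fcal$, horizon $T$, budget $B$, noise level $\eta$.
\State Use schedule~\eqref{eq:pace} with $K=\ln(12B)$ and $W_0=T/B$, stopping at $B$ labels as before.
\State Start with empty buckets $S_1,\dots,S_T$, and $G(e)\gets0$ for every expert $e$.
\For{$t=1$ to $T$}
\State $k_t\gets$ the least $k$ such that $S_k$ is empty or $x_t$ is not $(1/k)$-dependent on $S_k$.
\State Append $x_t$ to $S_{k_t}$. Layer $j_t\gets\lfloor\log_2k_t\rfloor$. Score $\kappa_t\gets\te^22^{-j_t}$.
\State Compute $c_t$ and $p_t$ from~\eqref{eq:rule}.
\If{the round is skipped}
\State Predict $\hat y_t=0$.
\Else
\State $\gamma_t\gets p_t/(100\te^2)$.
\State Predict the mean $\hat y_t$ of $z_t(e)$ over $e\in\Ecal_{j_t}$, with weights proportional to $\exp(\gamma_tG(e))$.
\State Query with probability $p_t$ and form $g_t$.
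\State For each $e\in\Ecal_{j_t}$, add $2g_t\Delta_t(e)-\frac12\Delta_t(e)^2$ to $G(e)$, where $\Delta_t(e)=z_t(e)-\hat y_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nonlin}
Let $B\in[T]$ and $\delta\in(0,1)$. For any class $\Fcal$ and any adaptive adversary, Algorithm~\ref{alg:buckets} has the following guarantees.
\begin{enumerate}
\item Its query complexity is at most $B$.
\item With probability at least $1-\delta$, for every $\spec$ that its inputs satisfy with respect to $\Fcal$,
\[
R=O\big(\ln(eT)\,\ln(eT/\delta)\,\Psi_B(\spec)\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nonlin}. Compared with~\cite[Theorem 4]{CLMZ}, this removes the covering number, realizability, the restriction on $B$, and the requirement that each input's domain be determined when it arrives. The rate is optimal up to logarithms in the worst case over classes. Indeed, the construction for Theorem~\ref{thm:lower} with $d=\sum_ud_u$ uses only $d_u$ distinct points in domain $u$, so that domain has eluder dimension at most $d_u$ at every scale.

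\section{Conclusion}

Hidden domain structure saves as many labels against adaptive, agnostic adversaries as it does in the realizable oblivious model, up to logarithms. Some questions remain. Our guarantees concern total regret, whereas QuFUR, under its stronger assumptions, also controls the regret on each fixed subsequence. Algorithm~\ref{alg:buckets} is not computationally efficient, and we do not know whether its logarithmic factors are optimal. We have not evaluated the algorithms empirically.

\appendix
\section{Proofs for upper bounds}

We begin with facts that apply to both algorithms. On a kept round, \eqref{eq:rule} gives
\begin{equation}\label{eq:facts}
\rho\le p_t\le\rho+\sqrt{\alpha_t\kappa_t}\le\rho+\alpha_tc_t,\qquad
\frac{\kappa_t}{p_t}\le c_t,\qquad
\frac{\kappa_t}{p_t^2}\le\max\Big\{1,\frac1{\alpha_t}\Big\}.
\end{equation}
On a skipped round, $c_t=1$. Put $h_t=\mu_t-\hat y_t\in[-2,2]$. Let $\zeta_t=g_t-h_t$ on kept rounds and $\zeta_t=0$ on skipped rounds. For a competing prediction $\hat y_t+\Delta\in[-1,1]$, the regret of a kept round is
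\begin{equation}\label{eq:split}
2h_t\Delta-\Delta^2=\big(2g_t\Delta-\tfrac12\Delta^2\big)+\big(-2\zeta_t\Delta-\tfrac12\Delta^2\big).
\end{equation}
On a skipped round, the left side exceeds the right side by $2h_t\Delta\le8$.

If $X_t$ is determined by the end of round $t$ and $\EE_te^{X_t}\le1$ for all $t$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr\Big(\sum_tX_t\ge a\Big)\le e^{-a}.
\end{equation}
Since $\EE_t2^{q_t}\le e^{p_t}$, this yields
\begin{equation}\label{eq:Q}
\Pr\Big(Q\ln2\ge\sum_tp_t+a\Big)\le e^{-a}.
\end{equation}
In particular, if $\sum_tp_t\le B/2$ always, then $\Pr(Q\ge B)\le e^{-B/6}$.

\begin{lemma}\label{lem:mgf}
Consider a kept round. Let $\Delta,\gamma,a$ be determined by the conditioning in $\EE_t$, with $|\Delta|\le2$, $0<\gamma\le p_t/(100\te^2)$ and $0\le a\le1/(16\te^2)$. Then:
\begin{enumerate}
\item $\EE_t\exp\big(\gamma(-2\zeta_t\Delta-\frac12\Delta^2)\big)\le1$.
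\item $\EE_t\exp\big(\gamma(2g_t\Delta-\frac12\Delta^2)\big)\le1+2\gamma h_t\Delta$.
\item $\EE_t\exp\big(aq_t(y_t-\hat y_t)^2\big)\le1+16\te^2ap_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $t$. For $|s|\le p/(4\te)$, put $v=s/p$ and $z=vh+v^2\te^2/2$. Then $|z|\le\frac{17}8\te|v|\le1$, so
\[
\EE e^{sg}\le1-p+pe^z\le1+p(z+z^2)\le1+sh+6\te^2s^2/p .
\]
The values $s=\pm2\gamma\Delta$ are in this range, and for them the last term is at most $\gamma\Delta^2/4$. Hence $\EE e^{s\zeta}\le e^{\gamma\Delta^2/4}$, which gives item 1. For item 2, let $b=1+2\gamma h\Delta\ge\frac12$. Then $\EE e^{2\gamma g\Delta}\le b+\gamma\Delta^2/4\le be^{\gamma\Delta^2/2}$.

For item 3, let $Z$ be an independent standard normal. Then
\[
\EE e^{\xi^2/(8\te^2)}=\EE e^{Z\xi/(2\te)}\le\EE e^{Z^2/8}=2/\sqrt3 .
\]
As $(y-\hat y)^2\le8+2\xi^2$, we get $\EE e^{(y-\hat y)^2/(16\te^2)}\le2\sqrt{e/3}\le2$. Convexity in $a$ gives $\EE e^{a(y-\hat y)^2}\le1+16\te^2a$. Averaging over $q$ finishes the proof.
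\end{proof}

\subsection{Proof of Theorem~\ref{thm:alpha}}\label{app:alpha}

The first two lemmas are deterministic. Lemma~\ref{lem:lev} is the log-determinant bound for a subsequence, as in~\cite[Lemma 2]{CLMZ}. Lemma~\ref{lem:ons} is the usual Newton-step argument.

\begin{lemma}\label{lem:lev}
If $\{x_t\}_{t\in S}$ spans at most $k$ dimensions, then $\sum_{t\in S}\tau_t\le kL_\rho$ and $\sum_{t\in S}\sqrt{\tau_t}\le\sqrt{k|S|L_\rho}$.
\end{lemma}

\begin{proof}
Let $H_t=\lambda I+\sum_{s\in S,\,s\le t}x_sx_s^\top\preceq A_t$. For $t\in S$,
\[
\tau_t\le x_t^\top H_t^{-1}x_t=1-\frac{\det H_{t-1}}{\det H_t}\le\ln\frac{\det H_t}{\det H_{t-1}} .
\]
These terms sum to $\ln\det(H_T/\lambda)$. At most $k$ eigenvalues of $H_T/\lambda$ differ from $1$, and each is at most $1+C^2\rho T$. The second claim follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:ons}
Run the updates of Algorithm~\ref{alg:rlq} with arbitrary real numbers $g_t$. For any comparator $\theta$, with $\Delta_t=\inner{\theta-\theta_t}{x_t}$,
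\[
\sum_t\big(2g_t\Delta_t-\tfrac12\Delta_t^2\big)\le\frac1{2\rho}+2\sum_tg_t^2\tau_t .
\]
\end{lemma}

\begin{proof}
The comparator lies in the convex set onto which $w_t$ is projected, so $\|\theta_t-\theta\|_{A_{t-1}}\le\|w_t-\theta\|_{A_{t-1}}$. Hence
\[
\|w_{t+1}-\theta\|_{A_t}^2=\|\theta_t-\theta\|_{A_t}^2-4g_t\Delta_t+4g_t^2\tau_t
\le\|w_t-\theta\|_{A_{t-1}}^2+\Delta_t^2-4g_t\Delta_t+4g_t^2\tau_t .
\]
Sum over $t$ and use $\|w_1-\theta\|_{A_0}^2\le\lambda C^2=1/\rho$.
\end{proof}

The key step bounds the regret by the total charge.

\begin{lemma}\label{lem:core}
Suppose that a constant $J$ satisfies $J\ge\te^2/\rho$, and that $J\ge1/\alpha_t$ always. With probability at least $1-\delta$, Algorithm~\ref{alg:rlq} has
\[
R\le140\sum_tc_t+200J\ln\tfrac2\delta .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:ons} controls the first bracket of~\eqref{eq:split}. To control the second for all comparators at once, consider an auxiliary copy of the updates, run on the same inputs. Call its predictions $v_t\in[-1,1]$, put $b_t=v_t-\hat y_t$, and feed it $g'_t=-\zeta_t-b_t/2$. Then $b_t$ is determined by the conditioning in $\EE_t$. Also $|g_t'|\le|g_t|+3$, so $(g_t')^2\le2g_t^2+18$.

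For any comparator $\theta$, write $\Delta_t=b_t+\Delta_t'$ with $\Delta'_t=\inner{\theta}{x_t}-v_t$. Then
\[
-2\zeta_t\Delta_t-\tfrac12\Delta_t^2=\big(-2\zeta_tb_t-\tfrac12b_t^2\big)+\big(2g_t'\Delta_t'-\tfrac12(\Delta_t')^2\big).
\]
Apply Lemma~\ref{lem:ons} to both copies. Use $\tau_t\le\min\{1,\kappa_t\}\le c_t$, and add $8=8c_t$ for each skipped round. This gives
\begin{equation}\label{eq:path}
R\le J+44\sum_tc_t+6\sum_tg_t^2\tau_t+\sum_t\big(-2\zeta_tb_t-\tfrac12b_t^2\big).
\end{equation}
The right side does not involve $\theta$.

For the last sum, use item 1 of Lemma~\ref{lem:mgf} with $\gamma=1/(100J)$. Skipped rounds contribute nonpositive terms. By~\eqref{eq:markov}, the sum is at most $100J\ln\frac2\delta$ with probability at least $1-\delta/2$.

On a kept round, $a=\tau_t/(16Jp_t^2)$ is at most $1/(16\te^2)$ by~\eqref{eq:facts}. Item 3 of Lemma~\ref{lem:mgf} gives
\[
\EE_t\exp\Big(\frac{g_t^2\tau_t}{16J}\Big)\le1+\frac{\kappa_t}{Jp_t}\le e^{c_t/J}.
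\]
On a skipped round the left side equals $1$. By~\eqref{eq:markov}, $\sum_tg_t^2\tau_t\le16\sum_tc_t+16J\ln\frac2\delta$ with probability at least $1-\delta/2$. Substitute both bounds in~\eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
By~\eqref{eq:facts}, Lemma~\ref{lem:lev} and $\rho T_u\le\te\sqrt{\alpha T_u}$,
\begin{equation}\label{eq:sump}
\sum_{t\in I_u}p_t\le\min\big\{T_u,\,2\te\sqrt{\alpha L_\rho d_uT_u}\big\}.
\end{equation}
Item 1 follows from~\eqref{eq:Q} with $a=\ln\frac2\delta$.

Let $J=\te^2/\rho=\max\{\te^2,\te\sqrt{T/\alpha}\}$. If $\alpha<1/T$, then $J>T$, and item 2 follows from $R\le4T$. Otherwise $1/\alpha\le J$, and Lemma~\ref{lem:core} applies with $\delta/2$. By Lemma~\ref{lem:lev},
\[
\sum_{t\in I_u}c_t\le\te^2L_\rho d_u+\te\sqrt{L_\rho d_uT_u/\alpha}.
\]
Summing over $u$ proves item 2. Neither of the two events depends on the partition.
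\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

Here and in Appendix~\ref{app:nonlin} we analyze the \emph{uncapped} run, which ignores the stopping rule. It coincides with the actual run whenever it makes fewer than $B$ queries. The next lemma holds for any scores. Define
\[
\bar c_t=\min\big\{1,\ \kappa_t+\sqrt{8K\kappa_tW_T/B}\big\},\qquad \bar W=W_0+\sum_t\bar c_t .
\]
Since $W_{t-1}\le W_T$, we have $c_t\le\bar c_t$ and $W_T\le\bar W$. Also $W_T\le W_0+T\le(1+B)W_0$.

\begin{lemma}\label{lem:pace}
Under schedule~\eqref{eq:pace}:
\begin{enumerate}
\item For every $S\subseteq[T]$,
\[
\bar W\le2W_0+2(T-|S|)+2\sum_{t\in S}\kappa_t+\frac{8K}B\Big(\sum_{t\in S}\sqrt{\kappa_t}\Big)^2 .
\]
\item If $W_T\le e^KW_0$ always, the uncapped run has $\Pr(Q\ge B)\le e^{-B/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=\sqrt{8K/B}\sum_{t\in S}\sqrt{\kappa_t}$. Then
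\[
\bar W\le W_0+(T-|S|)+\sum_{t\in S}\kappa_t+Y\sqrt{\bar W}.
\]
Item 1 follows from $Y\sqrt{\bar W}\le(Y^2+\bar W)/2$.

Since $c_t\le1\le W_{t-1}$, we have $c_t/W_{t-1}\le2\ln(W_t/W_{t-1})$. By~\eqref{eq:facts},
\[
\sum_tp_t\le\frac B4+\frac B{8K}\sum_t\frac{c_t}{W_{t-1}}\le\frac B4+\frac B{4K}\ln\frac{W_T}{W_0}\le\frac B2 .
\]
Item 2 now follows from~\eqref{eq:Q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The stopping rule enforces $Q\le B$. If $\te^2KL>B$, then~\eqref{eq:T} gives $R\le4T\le4N_U+4\te^2KL\Phi_U^2/B$, and both regret bounds hold. So assume $\te^2KL\le B$. Then $W_0\le T$, and~\eqref{eq:T} gives
\begin{equation}\label{eq:W0}
W_0\le N_U+\te^2KL\Phi_U^2/B,\qquad \te^2T/B\le\Psi_B(\spec).
\end{equation}
By the second inequality, it suffices to prove the first regret bound. If $B<6\ln\frac2\delta$, that bound follows from $R\le4T$. So assume also that $e^{-B/6}\le\delta/2$.

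Note that $L_\rho\le L$. Lemma~\ref{lem:lev} and item 1 of Lemma~\ref{lem:pace}, with $S=[T]$, give
\[
W_T\le2W_0+2\te^2Ld+8\te^2KLdT/B\le12dW_0 .
\]
Together with $W_T\le(1+B)W_0$, this shows $W_T\le e^KW_0$. Hence the actual and uncapped runs coincide with probability at least $1-\delta/2$.

As $W_T\le2T$, Lemma~\ref{lem:core} applies to the uncapped run with $J=16\te^2KT/B$. With probability at least $1-\delta/2$, it gives $R\le140\bar W+200J\ln\frac4\delta$. Finally, take any valid partition and any $U$, and put $S=\bigcup_{u\in U}I_u$. Lemma~\ref{lem:pace}, with Lemma~\ref{lem:lev} applied to each $I_u$, gives
\[
\bar W\le2W_0+2N_U+2\te^2LD_U+8\te^2KL\Phi_U^2/B .
\]
Bounding $W_0$ by~\eqref{eq:W0} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonlin}}\label{app:nonlin}

\begin{lemma}[Analogue of Lemma~\ref{lem:lev}]\label{lem:buckets}
If $\dim_{I_u}(d_u/T_u)\le d_u$, then
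\[
\sum_{t\in I_u}k_t^{-1}\le3d_u\ln(eT),\qquad\sum_{t\in I_u}k_t^{-1/2}\le5\sqrt{d_uT_u}.
\]
\end{lemma}

\begin{proof}
Fix $k<T_u/d_u$. Apart from the first element of $S_k$, no element is $(1/k)$-dependent on its predecessors in $S_k$. A point that depends on a subsequence also depends on the full sequence, so deleting elements preserves this property. Since $1/k>d_u/T_u$, at most $d_u+1\le2d_u$ rounds of $I_u$ have $k_t=k$.

These buckets therefore contribute at most $2d_u\ln(eT)$ and $4d_u\sqrt{T_u/d_u}$ to the two sums. All other rounds of $I_u$ have $k_t\ge T_u/d_u$. They contribute at most $d_u$ and $\sqrt{d_uT_u}$.
\end{proof}

\begin{lemma}[Analogue of Lemma~\ref{lem:core}]\label{lem:layers}
Let $\Lambda=\ln(32T^5/\delta)$. With probability at least $1-\delta/2$, the uncapped run of Algorithm~\ref{alg:buckets} has $R\le(400\Lambda+8)\bar W$.
\end{lemma}

\begin{proof}
\emph{Step 1: two potentials per layer.} Fix a layer $j$, and let $P_j$ be its set of kept rounds. For $e\in\Ecal_j$, let $G_t(e)$ and $G'_t(e)$ be the sums of the first and second brackets of~\eqref{eq:split}, with $\Delta=\Delta_s(e)$, over rounds $s\in P_j$ with $s\le t$. The regret against $e$ on $P_j$ is $G_T(e)+G'_T(e)$.

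Let $\Gamma_t$ be the rate $\gamma_s$ of the last round $s\le t$ in $P_j$, or $1/(100\te^2)$ if there is none. Scores are constant within a layer and $\alpha_t$ is nonincreasing. So $\Gamma_t$ is nonincreasing, and $\Gamma_0/\Gamma_T\le1/\rho\le4T$. Writing $\operatorname{avg}$ for the uniform average over $\Ecal_j$, define
\[
M_t=\operatorname{avg}\exp(\Gamma_tG_t(e)),\qquad M'_t=\operatorname{avg}\exp(\Gamma_tG'_t(e)).
\]
For $t\in P_j$, item 2 of Lemma~\ref{lem:mgf} gives
\[
\EE_tM_t\le\operatorname{avg}\big[\exp(\Gamma_tG_{t-1}(e))\,(1+2\Gamma_th_t\Delta_t(e))\big]=\operatorname{avg}\exp(\Gamma_tG_{t-1}(e)).
\]
The linear term vanishes by the choice of $\hat y_t$. For $t\notin P_j$, $M_t$ equals the right side. With $\omega=\Gamma_t/\Gamma_{t-1}\in(0,1]$, convexity gives
\[
\exp(\omega z)\le\omega\exp(z)+1-\omega\le\exp(z)+\ln(1/\omega).
\]
Hence $\EE_tM_t\le M_{t-1}+\ln(\Gamma_{t-1}/\Gamma_t)$, and $\EE M_T\le1+\ln(4T)\le4T$. Item 1 of Lemma~\ref{lem:mgf} gives the same bound for $M'_T$. There are at most $T$ layers. By Markov's inequality, with probability at least $1-\delta/2$, every layer has $M_T,M'_T\le16T^2/\delta$. The rest of the proof is deterministic on this event.

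\emph{Step 2: a good expert in each layer.} Fix $f\in\Fcal$ and a layer $j$ with $P_j\ne\emptyset$. Choose $k\in\Kcal_j$ whose final bucket is smallest, and call its size $s_j$. Some input reached a bucket of index at least $2^j$, so $s_j\ge1$. Fix intervals $V_1,\dots,V_{s_j}$ that contain the values of $f$ on the final $S_k$. All experts beginning with $(k,V_1,\dots,V_{s_j})$ make the same predictions, and they form at least a $T^{-1}(2T^2)^{-s_j}$ fraction of $\Ecal_j$. For any such expert $e$, Step 1 gives
\begin{equation}\label{eq:expert}
G_T(e)+G'_T(e)\le\frac2{\Gamma_T}\ln\Big(T(2T^2)^{s_j}\cdot\frac{16T^2}\delta\Big)\le\frac{2\Lambda s_j}{\Gamma_T}.
\end{equation}

Let $t\in P_j$, so that $k\le k_t$. When the prediction is made, $x_t$ is $(1/k)$-dependent on $S_k$, because it either passed over that bucket or was just added to it. The function $f$ agrees with $e$. Any other $f'$ that agrees with $e$ has $\sum_{z\in S_k}(f(z)-f'(z))^2\le T^{-3}\le k^{-2}$. Hence $|z_t(e)-f(x_t)|\le1/k$. The losses of $e$ and $f$ in this round thus differ by at most $4/k\le8\cdot2^{-j}\le8\bar c_t$.

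\emph{Step 3: summing over layers.} Let $t^*$ be the last round in $P_j$. By~\eqref{eq:facts},
\[
1/\Gamma_T=100\cdot2^j\kappa_{t^*}/p_{t^*}\le100\cdot2^j\,\bar c_{t^*}.
\]
At least $2^{j-1}s_j$ rounds $t$ have $k_t\in\Kcal_j$. Each has $j_t\le j$, hence $\kappa_t\ge\kappa_{t^*}$ and $\bar c_t\ge\bar c_{t^*}$. So the right side of~\eqref{eq:expert} is at most $400\Lambda\sum_{t:\,k_t\in\Kcal_j}\bar c_t$. The sets $\Kcal_j$ are disjoint, and each skipped round has regret at most $4=4\bar c_t$. The total regret against $f$ is therefore at most $(400\Lambda+8)\sum_t\bar c_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlin}]
The stopping rule enforces $Q\le B$. By~\eqref{eq:T}, $T/B\le\Psi_B(\spec)$. If $B<6\ln\frac2\delta$, then $R\le4T\le24\ln(2/\delta)\Psi_B(\spec)$, and we are done.

Otherwise, since $W_T\le(1+B)W_0\le e^KW_0$, Lemma~\ref{lem:pace} shows that the actual and uncapped runs coincide with probability at least $1-\delta/2$. We have $\kappa_t\le2\te^2/k_t$. For every valid partition and every $U$, Lemmas~\ref{lem:pace} and~\ref{lem:buckets} give
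\[
\bar W\le2T/B+2N_U+12\te^2D_U\ln(eT)+400K\te^2\Phi_U^2/B .
\]
So $\bar W=O(\ln(eT)\Psi_B(\spec))$, and Lemma~\ref{lem:layers} finishes the proof.
\end{proof}

\section{Proofs for lower bounds}\label{app:lower}

As in~\cite{CLMZ}, we present blocks of coordinate vectors $e_a$ and draw $\theta^*$ at random. Our prior has independent coordinates with density $\varphi(z)=\beta^{-1}\cos^2(\pi z/(2\beta))$ on $[-\beta,\beta]$, for which $\int(\varphi')^2/\varphi=\pi^2/\beta^2$. Labels are $y_t=\inner{\theta^*}{x_t}+\xi_t$ with independent $N(0,\eta^2)$ noise. Expectations below include the prior. A lower bound on this average holds for at least one fixed $\theta^*$.

We use the van Trees inequality~\cite{GL}, and include its proof to cover adaptive queries.

\begin{lemma}\label{lem:vt}
Fix the input sequence, and suppose that $x_t=\nu e_a$. Every learner has
\[
\EE(\hat y_t-\nu\theta^*_a)^2\ge\frac{\nu^2}{\pi^2/\beta^2+\eta^{-2}\,\EE\sum_{s<t}q_sx_{s,a}^2}.
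\]
\end{lemma}

\begin{proof}
Let $o_s=y_s$ if $q_s=1$, and let $o_s$ be an independent standard normal otherwise. Given the learner's random seed, $q_s$ and $\hat y_s$ are functions of $o_1,\dots,o_{s-1}$. The joint density $P$ of $(\theta^*,o_1,\dots,o_{t-1})$ therefore has score
\[
Z=\frac{\partial\ln P}{\partial\theta^*_a}=\frac{\varphi'(\theta^*_a)}{\varphi(\theta^*_a)}+\eta^{-2}\sum_{s<t}q_sx_{s,a}\xi_s .
\]
Its terms are martingale differences, so $\EE Z^2$ is the denominator in the statement. Since $P$ vanishes at $\theta^*_a=\pm\beta$, integration by parts gives $\EE[(\hat y_t-\nu\theta^*_a)Z]=\nu$. Apply Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take $\beta=1$. Cut domain $u$ into $d_u$ blocks, each with at least $\lfloor T_u/d_u\rfloor\ge T_u/(2d_u)$ rounds. Number all blocks consecutively, in the order of the domains. Throughout block $i$, show $e_a$, where $a\in[d]$ and $a\equiv i\pmod d$. These inputs satisfy $\spec$, and $|\inner{\theta^*}{x_t}|\le1$.

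Let $n_a$ be the number of rounds showing $e_a$, and let $b_a$ be the expected number of queries in those rounds. Then $b_a\le n_a$ and $\sum_ab_a\le B$. By Lemma~\ref{lem:vt},
\[
\EE R\ge\sum_av_a,\qquad v_a=\frac{n_a}{\pi^2+b_a/\eta^2}.
\]

\emph{Claim.} Let $\spec'=\{(d'_u,T'_u)\}$ be any list of pairs, with $\Psi_B(\spec')$ defined by~\eqref{eq:psi}. Suppose there are disjoint sets $P_u\subseteq[d]$ with $|P_u|=d'_u$ and $n_a\ge T'_u/(4d'_u)$ for all $a\in P_u$. Then $\EE R\ge\Psi_B(\spec')/88$.

To prove it, fix $u$ and put $z=T'_u/(4d'_u)$. For $a\in P_u$, let $b'_a=b_az/n_a\le\min\{b_a,z\}$. Then $v_a\ge z/(\pi^2+b'_a/\eta^2)$. The numbers $B_u=\sum_{a\in P_u}b'_a$ satisfy $B_u\le T'_u$ and $\sum_uB_u\le B$. By convexity,
\[
\sum_{a\in P_u}v_a\ge\frac{T'_u/4}{\pi^2+B_u/(\eta^2d'_u)}.
\]
Let $U=\{u:B_u\ge\eta^2d'_u\}$. As $\pi^2+1<11$, the right side is at least $T'_u/44$ for $u\notin U$, and at least $\eta^2d'_uT'_u/(44B_u)$ for $u\in U$. Finally, by $B_u\le T'_u$ and Cauchy--Schwarz,
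\[
\sum_{u\in U}\frac{d'_uT'_u}{B_u}\ge\max\Big\{\sum_{u\in U}d'_u,\ \frac1B\Big(\sum_{u\in U}\sqrt{d'_uT'_u}\Big)^2\Big\}.
\]
The maximum is at least the average, which proves the claim.

The first $r$ domains occupy disjoint coordinates, so the claim applies to their list $\spec_1$. If $r=m$, we are done. Otherwise let $T'=\sum_{u>r}T_u$. Put $z_i=T_u/d_u$ when block $i$ belongs to domain $u$, and $z_i=0$ after the last block. This sequence is nonincreasing, and block $d$ belongs to a domain of index at most $r+1$. So for every $a\in[d]$,
\[
2n_a\ge\sum_{l\ge0}z_{a+ld}\ge\frac1d\sum_{i\ge a}z_i\ge\frac1d\sum_{u>r+1}T_u,
\qquad 2n_a\ge z_d\ge\frac{T_{r+1}}d .
\]
Adding these gives $n_a\ge T'/(4d)$. Hence the claim also applies to $\spec_2=\{(d,T')\}$. By $(x+y)^2\le2x^2+2y^2$,
\[
\Psi_B(\bar\spec)\le2\Psi_B(\spec_1)+2\Psi_B(\spec_2)\le352\,\EE R. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:logs}}

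\begin{proof}
The construction has about $\log d$ stages, any of which may be the last. Each stage shows its coordinates at about $\log B$ increasing scales. Take $\beta=d^{-1/2}$, so that $\|\theta^*\|_2\le1$. Let
\[
n=\lfloor\tfrac14\log_2d\rfloor\ge\tfrac18\log_2d,\qquad\ell=\lfloor\tfrac14\log_2B\rfloor\ge\tfrac18\log_2B .
\]

\emph{The inputs.} Stage $i\in[n]$ owns $d_i=n4^i$ coordinates, and one further coordinate is reserved for padding. These fit in $\RR^d$, since $1+\sum_{j\le i}d_j\le\frac43n4^i\le16^n\le d$. Stage $i$ has phases $h=1,\dots,\ell$. In phase $h$, for each coordinate $a$ of the stage, the input $2^{h-\ell}e_a$ is shown $r_i=\lfloor T/(2n\ell d_i)\rfloor$ times. Since $2n\ell d_i\le2d^{5/4}B^{1/4}\le T$, the length $T_i=r_i\ell d_i$ of the stage lies in $[T/(4n),T/(2n)]$.

Let $X^{(i)}$ consist of stages $1,\dots,i$, followed by copies of the padding vector up to round $T$. Regard each stage, and the padding, as one domain. For this specification,
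\[
\frac{4^iT}4\le d_iT_i\le\Phi^2\le\Big(\sqrt T+\sum_{j\le i}2^j\sqrt{T/2}\Big)^2\le4\cdot4^iT .
\]
As $T\ge4nB$, we get $D\le\frac43n4^i\le2\Phi^2/B$. So item 1 holds for every $X^{(i)}$.

\emph{A stage with few labels.} Run the learner on $X^{(n)}$. In some stage $i$, it makes at most $B/n$ queries in expectation. The same is true on $X^{(i)}$, because the two sequences agree until that stage ends. We use $X^{(i)}$.

Let $b_{a,h}$ be the expected number of queries on coordinate $a$ in phase $h$ of stage $i$. By Lemma~\ref{lem:vt}, each of the corresponding $r_i$ rounds has expected squared error at least $1/Z_{a,h}$, where
\[
Z_{a,h}=\pi^2d\,4^{\ell-h}+\eta^{-2}\sum_{h'\le h}4^{h'-h}b_{a,h'} .
\]
Sum the geometric series, and use $d_i\le d$, $4^\ell\le\sqrt B$ and $\sqrt B\ge\eta^2d^3\ge\eta^2nd^2$. This gives
\[
\sum_{a,h}Z_{a,h}\le\frac{\pi^2}3d^2\sqrt B+\frac43\cdot\frac B{n\eta^2}\le\frac{5B}{n\eta^2}.
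\]
There are $d_i\ell$ pairs $(a,h)$. By Cauchy--Schwarz,
\[
\EE R\ge r_i\sum_{a,h}\frac1{Z_{a,h}}\ge r_i(d_i\ell)^2\,\frac{n\eta^2}{5B}=\frac{\eta^2n\ell\,d_iT_i}{5B}\ge\frac{\eta^2n\ell\,\Phi^2}{80B}.
\]
The lower bounds on $n$ and $\ell$ give item 2.
\end{proof}

\end{document}
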